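# Matching the Best Smoothing Parameter in Testing of Regression Curves: The Sample Size Required Under Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An oracle that knows the difference between two regression curves can pick the smoothing parameter that maximizes the power of a test of their equality. We ask by what factor the sample must be enlarged before some level $\alpha$ test is at least as powerful as this oracle at every alternative. The designs are common and the errors are normal with known variance. For any family of orthogonal series smoothers built on one basis, we find the factor exactly, at every sample size and level. Just one test attains it, a sum of squares with fixed weights. For truncation points $1,\dots,d$ the factor is asymptotic to $(\log d)^{1/2}$, whereas a test that rejects when a standardized or penalized statistic is large at some truncation point needs a factor of order at least $\log d/(\log\log d)^{1/2}$. For arbitrary linear smoothers with growing degrees of freedom, and powers bounded away from one, the factor is asymptotically the value of a semidefinite program. We solve this program in the limit for kernel smoothers on an equispaced design.

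Key Words: Bandwidth selection; Ehrhard's inequality; Maximin efficiency; Nonparametric test; Smooth test.

## 1. INTRODUCTION

Two regression functions $f$ and $g$ are observed with error at common design points $x_1,\dots,x_n$, and we wish to test

$$H_0: f=g\quad vs\quad H_1: f\ne g \tag{1}$$

from the differences of the responses,

$$D_i=f(x_i)-g(x_i)+\gamma\epsilon_i,\qquad i=1,\dots,n. \tag{2}$$

The tests of King, Hart and Wehrly (1991) (KHW hereafter) and Hall and Hart (1990) apply a linear smoother $W$ to the differences and reject when the smoothed vector is long. Their power depends strongly on the amount of smoothing, and the best amount depends on $f-g$.

Kulasekera and Wang (1997) set the goal of preserving the size while obtaining the largest power that the family of tests offers against the alternative at hand. They selected the smoothing parameter by maximizing an estimate of the standardized mean shift $\Delta$ of the statistic. They reported that selection can inflate the size, and that their arguments do not extend to alternatives of order $n^{-1/2}$.

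Much is now known about data based smoothing in tests. Eubank and Hart (1992), Ledwina (1994) and Fan (1996) choose the number of terms in a series. Spokoiny (1996) showed that adapting to unknown smoothness costs a factor $(\log\log n)^{1/2}$ in sample size, and Ingster and Suslina (2003) give sharp constants. Horowitz and Spokoiny (2001), Baraud, Huet and Laurent (2003), Guerre and Lavergne (2005) and Schrab et al. (2023) construct rate-adaptive tests with controlled level. Schafer and Doksum (2006) and Gao and Gijbels (2008) maximize approximations to the power. These results concern separation over smoothness classes, particular local alternatives, or comparison with tests run at a reduced level. To our knowledge, none determines what it takes to reach the original goal, which is the power of the best level $\alpha$ test in the family at every alternative.

Let $\rho^*$ be the smallest factor by which the number of observations must be multiplied for this goal to be attainable by some test. For normal errors with known variance we prove the following.

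1. For any family of orthogonal series smoothers built on one basis, $\rho^*$ is the value of an explicit finite dimensional problem. The result is exact, so it includes alternatives of order $n^{-1/2}$. The optimal test is unique and uses a fixed smoother.
2. For the choice of a truncation point, tests based on a maximum need a factor that is nearly the square of the optimal one.
3. For arbitrary smoothers with many degrees of freedom, we find the factor asymptotically, with the target power capped at any fixed number below one. For the KHW test with a wrapped normal kernel and bandwidths in $[h_n,rh_n]$, the limit is $(1+0.484\log r)^{1/2}$. With fewer observations, every test falls short of the oracle somewhere by a nonvanishing amount.

Several ingredients have a history. Maximizing the least efficiency over a family of tests is the idea of Gastwirth (1966), who treated linear statistics asymptotically. The curvature of a power function at the null was studied by Neuhaus (1976) and Janssen (1995), and it gives our lower bounds. Spitzner (2008) recommended the weights $j^{-1/2}$, which appear in Theorem 2.3, on the basis of their adaptive rate among weighted sums of squares. Our main new step is Theorem 2.1: a weighted test that matches a chi-square test in curvature at the null matches it at every alternative.

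The article is arranged as follows. Section 2 contains the notation and the results. Section 3 works out some examples, and Section 4 discusses their meaning and limits. All theorems are proved in the Appendix.

## 2. THE REQUIRED SAMPLE SIZE FOR EACH FAMILY OF SMOOTHERS

We assume $\mathcal A_1$ throughout. The other two conditions are used only in Theorem 2.5.

$\mathcal A_1$: The $\epsilon_i$ in (2) are independent standard normal variables and $\gamma$ is known.

$\mathcal A_2$: The design is $x_i=(i-1/2)/n$, and $K$ is a symmetric probability density of bounded variation. With $k_h(l)=\int_{(l-1/2)/n}^{(l+1/2)/n}h^{-1}K(u/h)\,du$, the smoother $W_h$ has either the wrapped entries $\sum_{m\in\mathbb Z}k_h(i-j+mn)$, or the KHW entries $k_h(i-j)$. In the second case $K$ is supported on $[-1,1]$.

$\mathcal A_3$: The bandwidth ranges over $[h_n,rh_n]$, where $r>1$ is fixed, $h_n\to0$ and $nh_n\to\infty$.

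Put $X=D/\gamma$, so that $X\sim N(\theta,I_n)$ and $H_0$ says $\theta=0$. A test is any measurable $\psi:\mathbb R^n\to[0,1]$. This includes every data based or randomized choice of a smoother from the differences. Its power is $\pi_\psi(\theta)=E_\theta\psi(X)$, and it has level $\alpha$ if $\pi_\psi(0)\le\alpha$.

Replicating the design $\rho$ times replaces $\theta$ by $\sqrt\rho\,\theta$ in the standardized sufficient statistic. We use this as the meaning of "$\rho$ times the observations" for all real $\rho>0$.

Fix $\alpha\in(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\alpha)$ and $\kappa=\sqrt2\,\varphi(z)$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, and $A\preceq B$ if $B-A$ is nonnegative definite.

A smoother $W\neq0$ gives the matrix $A=W'W$ and the size $\alpha$ test $\psi_A$ that rejects for large $X'AX$. Its power is denoted by $\pi_A$. For a family $\mathcal S$ of such matrices the oracle power is

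$$\pi^*(\theta)=\sup_{A\in\mathcal S}\pi_A(\theta),$$

and

$$\rho^*=\inf\{\rho:\ \text{some level }\alpha\text{ test has }\pi_\psi(\sqrt\rho\,\theta)\ge\pi^*(\theta)\text{ for all }\theta\}. \tag{3}$$

For $\alpha<\beta<1$, define $\rho^*_\beta$ in the same way with $\min\{\pi^*(\theta),\beta\}$ in place of $\pi^*(\theta)$. Finally, the Hessian of $\pi_\psi$ at the origin is

$$C(\psi)=E_0[\psi(X)(XX'-I)].$$

### 2.1 SERIES SMOOTHERS

Express $X$ in an orthonormal basis, such as a trigonometric, polynomial or Haar basis. A series smoother keeps the coefficients in a nonempty set $V$. Its test rejects when $\sum_{i\in V}X_i^2>c_k$, where $k=|V|$ and $c_k$ is the upper $\alpha$ point of $\chi^2_k$. Denote its power by $\pi_V$. Its Hessian is diagonal, and the entries in $V$ equal

$$\eta_k=2c_kf_k(c_k)/k,$$

where $f_k$ is the $\chi^2_k$ density.

For a nonzero vector $w\ge0$, let $\psi_w$ be the size $\alpha$ test that rejects for large $Q_w=\sum_iw_iX_i^2$. Let $\pi_w$ be its power and $C_i(w)$ the $i$th diagonal entry of $C(\psi_w)$.

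**Theorem 2.1** *Let $|V|=k$ and $e\ge0$. Then $\pi_w(\theta)\ge\pi_V(\sqrt e\,\theta)$ for all $\theta$ if and only if $C_i(w)\ge e\eta_k$ for all $i\in V$.*

This reduces a comparison of power functions to finitely many inequalities. To optimize over all tests, put

$$\Gamma(w)=\sum_iw_iC_i(w)=E_0[\psi_w(X)(Q_w-E_0Q_w)],$$

which involves only a central weighted chi-square distribution. We allow a separate target efficiency $e_V$ for each member of the family.

**Theorem 2.2** *Let $\mathcal V$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$, and let $e_V>0$ for $V\in\mathcal V$. Put $m_i=\max\{e_V\eta_{|V|}:i\in V\in\mathcal V\}$, with $m_i=0$ if no $V$ contains $i$, and*

$$\rho_0=\max_{w\ge0,\ w\ne0}\frac{\sum_iw_im_i}{\Gamma(w)}. \tag{4}$$

*A level $\alpha$ test satisfying*

$$\pi_\psi(\sqrt\rho\,\theta)\ge\pi_V(\sqrt{e_V}\,\theta)\quad\text{for all }V\in\mathcal V\text{ and all }\theta \tag{5}$$

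*exists if and only if $\rho\ge\rho_0$. For $\rho=\rho_0$ it is unique up to a null set and equals $\psi_{w^*}$, where $w^*$ attains (4). In particular, $\rho^*=\rho_0$ when every $e_V=1$.*

The theorem describes all efficiency profiles that any test can guarantee, and each can be guaranteed by a fixed smoother. A data based procedure attains $\rho^*$ only if it makes the same decisions as $\psi_{w^*}$ almost everywhere.

The usual family is $V=\{1,\dots,k\}$, $k=1,\dots,d$. Put $S_k=X_1^2+\dots+X_k^2$. Call a test a *maximum test* if, for some constants $t_k\in[0,\infty]$, it rejects exactly when $S_k>t_k$ for at least one $k\le d$. Maximizing the estimate $(S_k-k)/\sqrt{2k}$ of $\Delta$ and calibrating the maximum gives such a test. So do the known variance versions of the tests of Eubank and Hart (1992), Fan (1996) and Baraud et al. (2003) for this family.

**Theorem 2.3** *Consider the truncation points $1,\dots,d$.*

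*(a) As $d\to\infty$, $\rho^*/(\log d)^{1/2}\to1$. This is attained asymptotically by the weights $w_j=\eta_j$, $j\le d$, which satisfy $\eta_j\sim\kappa j^{-1/2}$.*

*(b) There is a constant $a_\alpha>0$ with the following property. If $d\ge3$ and a level $\alpha$ maximum test has $\pi_\psi(\sqrt\rho\,\theta)\ge\pi^*(\theta)$ for all $\theta$, then*

$$\rho\ge a_\alpha\frac{\log d}{(\log\log d)^{1/2}}.$$

**Remark 2.1** The binding alternatives in Theorems 2.2 and 2.3 are those at which the oracle has power near $\alpha$. If one asks only for a fixed power such as 0.8, the adaptive tests of Section 1 pay only an iterated logarithm, and maximum tests do well. The two criteria therefore rank procedures differently. Section 2.3 gives a setting in which the same factor is needed at every power.

### 2.2 GENERAL SMOOTHERS AND THE KHW TEST

For a general $A$ put $\bar A=A/\|A\|$. The standardized mean shift of $X'AX$ is $\Delta_A(\theta)=\theta'\bar A\theta/\sqrt2$. Define

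$$R(\mathcal S)=\min\{\|B\|:\ B\succeq\bar A\text{ for all }A\in\mathcal S\}, \tag{6}$$

and call the minimizer the *envelope* of the family. If the matrices are diagonal in a common basis, the envelope is their entrywise supremum. Indeed, that matrix is feasible, and every feasible matrix has at least the same diagonal. The next theorem does not require the matrices to commute.

**Theorem 2.4** *Given $\alpha<\beta<1$ and $\varepsilon>0$, there is a $\delta>0$ such that, for every $n$ and every family with $\sup_{A\in\mathcal S}\|\bar A\|_{op}\le\delta$,*

$$(1-\varepsilon)R(\mathcal S)\le\rho^*_\beta\le(1+\varepsilon)R(\mathcal S).$$

*The upper bound is attained by a test with a fixed smoother.*

For kernel smoothers let $\hat K(\omega)=\int K(u)\cos(\omega u)\,du$, and put

$$R_K(r)^2=\frac{\int_0^\infty\sup_{1\le t\le r}t\hat K(t\omega)^4\,d\omega}{\int_0^\infty\hat K(\omega)^4\,d\omega},\qquad c_K=\frac{\max_{\omega>0}\omega\hat K(\omega)^4}{\int_0^\infty\hat K(\omega)^4\,d\omega}. \tag{7}$$

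**Theorem 2.5** *Let $\mathcal A_1$–$\mathcal A_3$ hold and let $\mathcal S=\{W_h'W_h:h_n\le h\le rh_n\}$.*

*(a) For every $\beta\in(\alpha,1)$, $\rho^*_\beta\to R_K(r)$.*

*(b) $R_K(r)^2\ge1+c_K\log r$, with equality if $\omega\hat K(\omega)^4$ is unimodal on $(0,\infty)$.*

*(c) If $\rho<R_K(r)$, then*

$$\liminf_{n\to\infty}\ \inf_\psi\ \sup_\theta\{\pi^*(\theta)-\pi_\psi(\sqrt\rho\,\theta)\}>0,$$

*where the infimum is over all level $\alpha$ tests.*

**Remark 2.2** The bandwidth intervals of Kulasekera and Wang (1997) satisfy $\mathcal A_3$. Taking $\rho=1$ in (c) shows that no selection rule can keep the level and attain the power of the best bandwidth uniformly over alternatives, even asymptotically.

### 2.3 A SEPARATE SMOOTHING PARAMETER ON EACH SUBINTERVAL

Divide the design into $N$ blocks of $d$ consecutive points. Let $\mathcal S$ be a fixed finite family of commuting nonnegative definite $d\times d$ matrices, each of norm one. Let $\mathcal S_N$ consist of the block diagonal matrices whose $N$ blocks belong to $\mathcal S$. The oracle now chooses the amount of smoothing on each subinterval and adds the standardized statistics.

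**Theorem 2.6** *Let $R=R(\mathcal S)$, fix $\Delta>0$ and $\rho>0$, and put $\Theta_N=\{\theta:\max_{A\in\mathcal S_N}\Delta_A(\theta)\ge\Delta\}$. As $N\to\infty$,*

$$\inf_{\theta\in\Theta_N}\pi^*(\theta)\to\Phi(\Delta-z),\qquad\sup_\psi\inf_{\theta\in\Theta_N}\pi_\psi(\sqrt\rho\,\theta)\to\Phi(\rho\Delta/R-z),$$

*where the supremum is over all level $\alpha$ tests. The second limit is attained by using the envelope of $\mathcal S$ on every block.*

Here the factor $R$ is needed whichever power in $(\alpha,1)$ is required.

## 3. EXAMPLES

The numbers in this section are evaluations of the formulas above.

### 3.1 Series Tests

Suppose the oracle may keep any $k$ of $d$ coefficients. By uniqueness, the optimal test is invariant under permutations of these coefficients. It is therefore the $\chi^2_d$ test, and $\rho^*=\eta_k/\eta_d$.

Next suppose the oracle may keep either the first sine and cosine pair or the first two pairs, and take $\alpha=0.05$. Then $\eta_2=0.1498$ and $\eta_4=0.0979$. By (A6) below, any $w$ whose curvatures $C_i(w)$ are proportional to the $m_i$ attains (4).

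Try the weights $(1,1,w,w)$. Half the statistic has null density $p(x)=(e^{-x}-e^{-x/w})/(1-w)$. If $x$ is its upper $\alpha$ point, formula (A2) gives

$$C_1=\frac{xe^{-x}-wp(x)}{1-w},\qquad C_3=xp(x)-C_1.$$

Solving $C_3/C_1=\eta_4/\eta_2$ gives $w\approx0.765$, $x\approx4.21$ and $\rho^*\approx1.28$. The test that always uses both pairs needs the factor $\eta_2/\eta_4\approx1.53$.

### 3.2 Kernel Tests

For the wrapped normal kernel, $\omega\hat K(\omega)^4=\omega e^{-2\omega^2}$ is unimodal and $c_K=\{2/(\pi e)\}^{1/2}\approx0.484$. The simulations of Kulasekera and Wang (1997) use bandwidths with ratio $r=5$, for which $R_K(5)\approx1.33$. A ratio of 100 gives $R_K(100)\approx1.80$.

The limiting envelope weights frequency $\omega$ in proportion to $\sup_hh^{1/2}\hat K(h\omega)^2$. It follows the largest bandwidth at low frequencies and the smallest at high frequencies. In between it is proportional to $|\omega|^{-1/2}$.

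## 4. CONCLUSION

Under normal errors with known variance, the power of the best smoothing parameter can be obtained at a cost that is known before the data are seen. For series smoothers on one basis the cost is exactly (4). For smoothers with many degrees of freedom, and powers capped below one, it is asymptotically (6). In both cases a fixed smoother is optimal, so the critical value is an ordinary weighted chi-square percentile and the size is exact.

We have not obtained an exact finite sample formula for kernel smoothers, or for projections that do not commute. Unknown variance, nonnormal errors and unequal designs are also outside our theorems. As Remark 2.1 explains, selecting one global parameter remains useful when only alternatives of high power matter.

## 5. APPENDIX

We first record three facts. By the Poisson mixture form of the noncentral chi-square law, $Q_w$ is distributed under $\theta$ as

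$$Q_w^0+\sum_iw_i\chi^2_{2N_i}. \tag{A1}$$

Here $Q_w^0$ has the null law, $N_i$ is Poisson with mean $\theta_i^2/2$, and the terms are independent. Hence $P_\theta(Q_w>c)$ is nondecreasing in each $\theta_i^2$, and

$$\frac{\partial P_\theta(Q_w>c)}{\partial(\theta_i^2)}=\tfrac12P_\theta(Q_w\le c<Q_w+w_i\chi^2_2)=w_ip_i(c), \tag{A2}$$

where $p_i$ is the density of $Q_w+w_i\chi^2_2$ with an independent $\chi^2_2$. In particular, the derivative of $P\{\chi^2_k(\lambda)>c\}$ in the noncentrality $\lambda$ is the density of $\chi^2_{k+2}(\lambda)$ at $c$. This gives the value of $\eta_k$.

Next, suppose a level $\alpha$ test has $\pi_\psi(\sqrt\rho\,\theta)\ge\pi_A(\sqrt e\,\theta)$ near the origin. Then its size is exactly $\alpha$, and the difference of the two sides has a local minimum at the origin. Therefore

$$\rho\,C(\psi)\succeq e\,C(\psi_A). \tag{A3}$$

**Lemma A.1** *For every integer $k\ge1$ and every $c>0$, the function $\lambda\mapsto\Phi^{-1}(P\{\chi^2_k(\lambda)>c\})$ is concave on $[0,\infty)$.*

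*Proof.* Let $F$ be a smooth function from an open interval into $(0,1)$. Suppose that $p=F'>0$ and that $\ell=p'/p$ is convex. Put $u=\Phi^{-1}(F)$ and $J=\ell\varphi(u)+up$. Since $u'=p/\varphi(u)$,

$$u''=u'J/\varphi(u),\qquad J'=\varphi(u)(\ell'+u'^2).$$

We claim that if $\limsup J\le0$ at both ends of the interval, then $J\le0$ throughout. Otherwise $J$ has a positive maximum at an interior point, where $\ell'+u'^2=0$. Near that point $u''>0$, so $(\ell'+u'^2)'=\ell''+2u'u''>0$. Then $J'>0$ just to the right of the maximum, which is impossible.

Apply the claim first to $F(x)=P(\chi^2_k>e^{-x})$ on the real line. With $c=e^{-x}$ we have $p=cf_k(c)$ and $\ell=(c-k)/2$, which is convex in $x$. As $c\to\infty$, $|u|=O(c^{1/2})$, while $p$ and $\varphi(u)$ decay exponentially in $c$. As $c\to0$, $u=O(|\log c|^{1/2})$, $p=O(c^{k/2})$ and $\varphi(u)\to0$. Thus $J\to0$ at both ends. Writing $u_0=\Phi^{-1}\{P(\chi^2_k>c)\}$, we obtain

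$$\tfrac12(c-k)\varphi(u_0)+u_0cf_k(c)\le0\quad\text{for all }c>0. \tag{A4}$$

Now fix $c$ and take $F(\lambda)=P\{\chi^2_k(\lambda)>c\}$ on $(0,\infty)$. Use (A2) and the product formula $\Gamma(\nu+1)(x/2)^{-\nu}I_\nu(x)=\prod_m(1+x^2/j_m^2)$, in which $\Gamma$ is the gamma function and the $j_m$ are the positive zeros of the Bessel function of order $\nu=k/2$ (Watson 1944, sec. 15.41). They give

$$p(\lambda)=\frac{cf_k(c)}k\,e^{-\lambda/2}\prod_m\Big(1+\frac{c\lambda}{j_m^2}\Big),\qquad\ell(\lambda)=-\frac12+\sum_m\frac1{\lambda+j_m^2/c}.$$

So $\ell$ is convex and bounded, and it tends to $-1/2$ at infinity. The series for $I_\nu$ gives

$$\ell(0)=-\frac12+\frac{c}{2(k+2)}\le\frac{c-k}{2k}.$$

Hence $J(0)\le0$ by (A4). Since $1-F(\lambda)\ge e^{-\lambda/2}\{1-F(0)\}$, we have $u=O(\lambda^{1/2})$ at infinity, where $p$ decays exponentially and $\varphi(u)\to0$. So $J\to0$ there. The claim gives $J\le0$, that is, $u''\le0$. ∎

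**Proof of Theorem 2.1**

Necessity is (A3). For sufficiency, the case $e=0$ follows from (A1), so let $e>0$. Then $w_i>0$ on $V$, by (A2). Rescale $w$ so that $\min_{i\in V}w_i=1$, and let $j\in V$ attain this minimum. Since $\pi_V(\sqrt e\,\theta)$ is nondecreasing in $e$, it is enough to prove the inequality with $e$ replaced by $C_j(w)/\eta_k$. Let $c$ be the critical value of $Q_w$, and put $\lambda=\sum_{i\in V}\theta_i^2$.

*Step 1. The null law of $Q_w$ is that of $\chi^2_k+U$, where the terms are independent and $U$ is a nonnegative convex function of a standard normal vector.*

For $0<b<a$, the substitution $t=b+(a-b)\sin^2y$ verifies that

$$\Big(\frac{s+a}{s+b}\Big)^{1/2}=1+\frac1\pi\int_b^a\Big(\frac{a-t}{t-b}\Big)^{1/2}\frac{dt}{s+t},\qquad s\ge0.$$

For $i\in V$ with $w_i>1$, take $a=1/2$ and $b=1/(2w_i)$. The identity shows that $\{(1+2s)/(1+2w_is)\}^{1/2}$ is the Laplace transform of a variable $U_i$ whose law is an atom at zero plus a mixture of exponential laws. Thus $w_i\chi^2_1$ is distributed as $\chi^2_1+U_i$, with independent terms.

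A mixture of exponential functions is log-convex, so $\Lambda(x)=-\log P(U_i>x)$ is concave and increasing on $[0,\infty)$. Its inverse, extended by zero to the left of $\Lambda(0)$, is convex and nondecreasing. For a standard normal $Z_i$, the variable $-\log\Phi(-Z_i)$ is standard exponential and is convex in $Z_i$. Hence we may take $U_i=\Lambda^{-1}\{-\log\Phi(-Z_i)\}$, a convex function of $Z_i$.

Put $U_i=0$ for $i\in V$ with $w_i=1$, and $U_i=w_iZ_i^2$ for $i\notin V$. Then $U=\sum_iU_i$ is as required. If $U$ vanishes identically, $\psi_w$ is the chi-square test on $V$, $e=1$, and there is nothing to prove. We assume otherwise, so that $0<P(U\le x)<1$ for all $x>0$.

*Step 2. Reduction to one variable.*

Let $S\sim\chi^2_k(\lambda)$ and $a(s)=P(U>c-s)$. In the sum in (A1), drop the terms outside $V$ and replace the remaining weights by one. Together with Step 1, this gives

$$\pi_w(\theta)\ge E_\lambda a(S),$$

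with equality when $\theta$ lies on the $j$th axis. The likelihood ratio of $S$ with respect to $\lambda=0$ is

$$L_\lambda(s)=e^{-\lambda/2}\sum_{m\ge0}\frac{(\lambda s/4)^m}{m!\,(k/2)(k/2+1)\cdots(k/2+m-1)}.$$

It is convex in $s$, and its derivative in $\lambda$ at zero is $(s/k-1)/2$. The case of equality therefore gives

$$E_0a(S)=\alpha,\qquad E_0[a(S)(S/k-1)]=C_j(w)=e\eta_k. \tag{A5}$$

Among functions into $[0,1]$ with mean $\alpha$, the second expectation is uniquely maximized by the indicator of $S>c_k$, for which it equals $\eta_k$. Since $0<a<1$ on $[0,c)$, it follows that $e<1$.

Define

$$b(s)=P\Big\{\chi^2_k\Big(\frac{es}{1-e}\Big)>\frac{c_k}{1-e}\Big\}.$$

Let $X_V$ be the subvector of $X$ on $V$, and let $Z$ be an independent standard normal $k$-vector. Then $\sqrt e\,X_V+\sqrt{1-e}\,Z$ has law $N(\sqrt e\,\theta_V,I)$. Conditioning on $X_V$ gives

$$\pi_V(\sqrt e\,\theta)=E_\lambda b(S).$$

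In particular, $b$ also satisfies both equations in (A5).

*Step 3. Sign changes.*

Ehrhard's (1983) inequality states that, for nonempty convex sets $G_0,G_1$, a standard normal vector $Z$ and $0\le t\le1$,

$$\Phi^{-1}P\{Z\in(1-t)G_0+tG_1\}\ge(1-t)\Phi^{-1}P(Z\in G_0)+t\,\Phi^{-1}P(Z\in G_1).$$

Applied to the sublevel sets of the convex function $U$, it shows that $\Phi^{-1}P(U\le x)$ is concave for $x>0$. Hence $\Phi^{-1}(a)$ is convex on $[0,c)$, while $a=1$ on $(c,\infty)$. By Lemma A.1, $\Phi^{-1}(b)$ is concave. So, apart from at most one point, the set where $a<b$ is a bounded interval.

We finish by the sign change argument of Karlin and Novikoff (1963). If the interval has no interior, then $a\ge b$ almost everywhere and we are done. Otherwise let $q$ be the affine function that agrees with $L_\lambda$ at its two endpoints. By convexity, $L_\lambda-q$ is nonpositive on the interval and nonnegative outside it. Hence $(L_\lambda-q)(a-b)\ge0$ almost everywhere. Also $E_0[q(a-b)]=0$, because $a$ and $b$ both satisfy (A5). Therefore

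$$E_\lambda a(S)-E_\lambda b(S)=E_0[(L_\lambda-q)(a-b)]\ge0.\qquad∎$$

**Proof of Theorem 2.2**

For nonzero $w\ge0$, the variable $Q_w$ has a continuous law. The Neyman–Pearson lemma therefore gives

$$\Gamma(w)=\max\Big\{\sum_iw_iC(\psi)_{ii}:\ E_0\psi=\alpha\Big\}, \tag{A6}$$

and the only maximizer, up to a null set, is $\psi_w$. The constant test gives the value zero, so $\Gamma(w)>0$.

The diagonals of $C(\psi)$ over size $\alpha$ tests form a convex set, which is compact by weak compactness of the set of tests. The right side of (A6) is its support function. A support function is differentiable wherever the maximizing point is unique, and that point is its gradient. So the gradient at a nonzero $w\ge0$ is $(C_i(w))_i$. By continuity and homogeneity the maximum in (4) is attained, say at $w^*$.

If $\psi$ satisfies (5), it has size $\alpha$, and (A3) gives $\rho\,C(\psi)_{ii}\ge m_i$ for every $i$. Hence

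$$\rho\,\Gamma(w^*)\ge\rho\sum_iw_i^*C(\psi)_{ii}\ge\sum_iw_i^*m_i=\rho_0\Gamma(w^*).$$

So $\rho\ge\rho_0$. If $\rho=\rho_0$, then $\psi$ attains (A6) at $w^*$ and must equal $\psi_{w^*}$.

Conversely, the function $\rho_0\Gamma(w)-\sum_iw_im_i$ is nonnegative on the orthant and vanishes at $w^*$. Its partial derivatives at $w^*$ are therefore nonnegative, which says that $\rho_0C_i(w^*)\ge m_i$ for all $i$. Theorem 2.1 with $e=e_V/\rho_0$ gives (5) for $\psi_{w^*}$ and $\rho=\rho_0$. Larger $\rho$ are covered by (A1). ∎

**Lemma A.2** *Fix $M<\infty$. As $\|\bar A\|_{op}\to0$,*

$$\Phi^{-1}\{\pi_A(\theta)\}=-z+\{1+o(1)\}\Delta_A(\theta),$$

*uniformly in $n$ and in $\theta$ with $\Delta_A(\theta)\le M$. Consequently,*

$$\{1-o(1)\}\kappa\bar A\preceq C(\psi_A)\preceq\{1+o(1)\}\kappa\bar A.$$

*Proof.* Take $A=\bar A$ diagonal with entries $a_i$. Write $\Delta=\Delta_A(\theta)$ and let $c$ be the critical value. For $0\le t\le1$, let $Q_t$ be the statistic under the mean $\sqrt t\,\theta$, and let $p_{i,t}$ be the density of $Q_t+a_i\chi^2_2$. With $Z$ standard normal,

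$$Q_t-\operatorname{tr}A-\sqrt2\,t\Delta=\sum_ja_j(Z_j^2-1)+2\sqrt t\,\theta'AZ.$$

Consider any sequence of choices of $(n,A,\theta,t,i)$ with $\|A\|_{op}\to0$ and $\Delta\le M$. The first term on the right tends in law to $N(0,2)$. The second has variance at most $4\sqrt2M\|A\|_{op}$, and $a_i\chi^2_2$ is also negligible. In particular, $c-\operatorname{tr}A\to\sqrt2z$.

Once $\|A\|_{op}\le1/2$, concavity of the logarithm bounds the modulus of the characteristic function of $Q_t+a_i\chi_2^2$ by

$$\prod_j(1+4s^2a_j^2)^{-1/4}\le(1+s^2)^{-1}.$$

By Fourier inversion, the centered densities converge uniformly. Thus, uniformly in all the choices,

$$p_{i,t}(c)=\varphi(t\Delta-z)/\sqrt2+o(1),\qquad P(Q_t>c)=\Phi(t\Delta-z)+o(1).$$

By (A2), the derivative of $P(Q_t>c)$ in $t$ is $\sum_i\theta_i^2a_ip_{i,t}(c)$. So the derivative of $\Phi^{-1}P(Q_t>c)$ is $\{1+o(1)\}\Delta$. Integrating over $[0,1]$ gives the first statement. Letting $\theta\to0$ along a line gives the second. ∎

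**Proof of Theorem 2.3**

(a) Lemma A.2 gives $\eta_k\sim\kappa k^{-1/2}$. Let $w_j=\eta_j$ for $j\le d$ and $w_j=0$ otherwise. Then $\|w\|^2\sim\kappa^2\log d$, and Lemma A.2 gives $C_j(w)=\{1+o(1)\}\kappa\eta_j/\|w\|$ uniformly in $j\le d$.

Apply (A6) with the indicator of $\{1,\dots,k\}$ as weight vector and the $\chi^2_{k+1}$ test as competitor. This shows that $\eta_{k+1}\le\eta_k$, so $m_j=\eta_j$ for $j\le d$. Formula (4) and Theorem 2.1 now give

$$\frac{\|w\|^2}{\Gamma(w)}\le\rho^*\le\max_{j\le d}\frac{\eta_j}{C_j(w)},$$

where the upper bound is achieved by $\psi_w$. Both bounds are $\{1+o(1)\}\|w\|/\kappa$.

(b) Now put $w_j=j^{-1/2}$ and $T_k=\sum_{j\le k}w_j(X_j^2-1)$. By (A3),

$$\rho\,E_0[\psi T_d]\ge\sum_{j\le d}w_j\eta_j\ge a'_\alpha\log d$$

for some $a'_\alpha>0$. It remains to show that $E_0[\psi T_d]=O\{(\log\log d)^{1/2}\}$, uniformly in the thresholds.

Let $\tau$ be the first $k$ with $S_k>t_k$. Later coordinates are independent of the event $\tau=k$, so $E_0[\psi T_d]=\sum_{k\le d}E_0[1\{\tau=k\}T_k]$.

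Under $H_0$, the ratios $S_j/S_{j+1}$, $j<k$, and the total $S_k$ are mutually independent. Given $S_k$, each $S_j$ with $j<k$ is a nondecreasing function of the ratios. So the indicator of $\tau=k$ is nonincreasing in the ratios, while

$$\sum_{j\le k}w_jX_j^2=\sum_{j<k}(w_j-w_{j+1})S_j+w_kS_k$$

is nondecreasing in them. Oppositely monotone functions of independent variables have nonpositive covariance (Harris 1960). By exchangeability,

$$E_0(T_k\mid S_k)=(S_k/k-1)\sum_{j\le k}w_j\le2(S_k-k)_+/\sqrt k.$$

Summing over $k$ yields

$$E_0[\psi T_d]\le2E_0\max_{k\le d}\frac{(S_k-k)_+}{\sqrt k}.$$

Doob's inequality, with the exponential moment bound for chi-square variables of Laurent and Massart (2000), gives

$$P_0\Big\{\max_{k\le N}(S_k-k)>2\sqrt{Nx}+2x\Big\}\le e^{-x}.$$

Use this with $N=2^l$ and $x=y+2\log(l+2)$ for the indices $2^{l-1}<k\le2^l$, where $0\le l\le\lceil\log_2d\rceil$. With probability at least $1-e^{-y}$, the maximum is then at most an absolute constant times $(\log\log d)^{1/2}+1+y$. Integration over $y$ finishes the proof. ∎

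**Proof of Theorem 2.4**

Write $R=R(\mathcal S)$, and note that $R\ge1$. For $\delta<1$, put $t=\sqrt\delta$ and $q(x)=x/(1-t+tx/\delta)$.

If $B$ is feasible in (6), so is $q(B)$. Indeed, for invertible $\bar A$, the relations $\bar A\preceq B$ and $\bar A\preceq\delta I$ give

$$\bar A^{-1}\succeq(1-t)B^{-1}+t\delta^{-1}I=q(B)^{-1}.$$

The singular case follows by adding $sI$ to $\bar A$, $B$ and $\delta I$ and letting $s\to0$. Moreover,

$$\|q(B)\|_{op}\le\sqrt\delta,\qquad R\le\|q(B)\|\le\frac{\|B\|}{1-t},\qquad\operatorname{tr}\{Bq(B)\}\ge(1-t)\|q(B)\|^2. \tag{A7}$$

So Lemma A.2 applies to $q(B)$. Below, $o(1)$ refers to $\delta\to0$.

*Upper bound.* Let $G=q(B)$ with $B$ the envelope, and let $\rho=(1+\varepsilon)R$. For every $A\in\mathcal S$,

$$\Delta_G(\sqrt\rho\,\theta)\ge(1+\varepsilon)(1-t)\Delta_A(\theta).$$

Take $M=2\{z+\Phi^{-1}(\beta)\}$ and $\delta$ small. If $\Delta_G(\sqrt\rho\,\theta)\le M$, Lemma A.2 applies to both tests and gives $\pi_G(\sqrt\rho\,\theta)\ge\pi_A(\theta)$. Otherwise, the lemma at the value $M$ and the monotonicity in (A1) give $\pi_G(\sqrt\rho\,\theta)\ge\beta$.

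*Lower bound.* Suppose $\psi$ meets the requirement with factor $\rho$. By (A3) and Lemma A.2, the matrix $B=\rho\,C(\psi)/[\{1-o(1)\}\kappa]$ is feasible in (6). Put $G=q(B)$. The Neyman–Pearson lemma and Lemma A.2 give

$$\operatorname{tr}\{GC(\psi)\}\le\operatorname{tr}\{GC(\psi_G)\}\le\{1+o(1)\}\kappa\|G\|.$$

With (A7), this yields $(1-t)\|G\|^2\le\{1+o(1)\}\rho\|G\|$. Hence $\rho\ge\{1-o(1)\}R$. ∎

The last two proofs use the following estimate. Suppose the means are $\pm\sqrt{s_j}$ with independent random signs. The likelihood ratio of this mixture is $L=\prod_je^{-s_j/2}\cosh(\sqrt{s_j}X_j)$. With $v=\frac12\sum_js_j^2$, we have $E_0L^2=\prod_j\cosh s_j\le e^v$. The projection of $L$ on the span of $1$ and the $X_j^2-1$ is $1+\frac12\sum_js_j(X_j^2-1)$, which has squared norm $1+v$. Therefore

$$E_0\Big\{L-1-\tfrac12\sum_js_j(X_j^2-1)\Big\}^2\le e^v-1-v. \tag{A8}$$

**Proof of Theorem 2.5**

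(a) Write $A_h=W_h'W_h$, and take the wrapped entries first. The matrices $W_h$ are symmetric circulants, so they are diagonal in the real Fourier basis. Their eigenvalues are $\xi_h(j)=\sum_lk_h(l)\cos(2\pi jl/n)$ for $-n/2<j\le n/2$. Let $v_K$ be the total variation of $K$. Comparing the sum with the integral, and summing by parts, give respectively

$$|\xi_h(j)-\hat K(2\pi jh)|\le\frac{\pi|j|}n,\qquad|\xi_h(j)|\le\min\Big\{1,\frac{v_K}{4|j|h}\Big\}.$$

Use the first bound for $|j|\le M/h_n$ and the second for the remaining $j$, and then let $M\to\infty$. Uniformly in $1\le t\le r$,

$$2\pi h_n\|A_{th_n}\|^2\to t^{-1}\int_{\mathbb R}\hat K^4.$$

In the same way,

$$R(\mathcal S)^2=\sum_j\sup_h\frac{\xi_h(j)^4}{\|A_h\|^2}\to R_K(r)^2.$$

If $t$ is restricted to a finite grid $T\subset[1,r]$, the limit is $R_T^2$, defined by (7) with the supremum taken over $T$. By monotone convergence, $R_T\to R_K(r)$ along increasing grids with dense union.

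Now take the KHW entries, and denote the wrapped matrices by $A_h^\circ$. Put $b=\lceil nrh_n\rceil+1$. The difference $A_h-A_h^\circ$ has $O(b^2)$ nonzero entries, each $O(1/b)$. Its norm is thus bounded, and

$$\sup_h\|\bar A_h-\bar A_h^\circ\|\to0. \tag{A9}$$

Adding the matrix absolute values of $\bar A_h-\bar A_h^\circ$ over a finite grid turns a feasible matrix for $\mathcal S$ into a feasible matrix for the wrapped grid family. Hence $\liminf R(\mathcal S)\ge R_T$ for every $T$.

For the reverse bound, $W_h$ is the leading $n\times n$ block of the circulant $\tilde W_h$ of order $n+b$ built from the same $k_h(l)$. So $A_h$ is dominated by the leading block of $\tilde W_h^2$. Since $(n+b)/n\to1$, the calculation above applies to the matrices $\tilde W_h^2$ and shows that $\|\tilde W_h^2\|/\|A_h\|\to1$ uniformly. The leading block of their envelope, multiplied by $1+o(1)$, is therefore feasible for $\mathcal S$. Hence $\limsup R(\mathcal S)\le R_K(r)$.

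In both cases $\|A_h\|_{op}\le1$ and $\inf_h\|A_h\|\to\infty$, so Theorem 2.4 gives (a).

(b) Put $q(s)=e^s\hat K(e^s)^4$, and let $s_0$ maximize $q$. The numerator of $R_K(r)^2$ is the integral over $s$ of the supremum of $q$ on $[s,s+\log r]$. This supremum is at least $q(s+\log r)$ for $s<s_0-\log r$, equals $q(s_0)$ for $s_0-\log r\le s\le s_0$, and is at least $q(s)$ for $s>s_0$. All three are equalities when $q$ is unimodal. Integration gives (b).

(c) Choose a grid $T$ of $J$ points with $R_T>\rho$. Let $(b_j)$ be the diagonal of the envelope of the wrapped grid family. Partition the frequencies into sets $I_1,\dots,I_J$ according to which bandwidth attains $b_j$. Put $r_l^2=\sum_{j\in I_l}b_j^2$. Then $r_l\le1$ and $\sum_lr_l^2\to R_T^2$.

Fix a small $t>0$. Under the $l$th prior, $\theta_j=\pm\sqrt{tb_j}$ with independent random signs for $j\in I_l$, and $\theta_j=0$ elsewhere. With wrapped entries, the $l$th bandwidth has $\Delta_A(\theta)=tr_l^2/\sqrt2$. With the KHW entries this holds up to $o_p(1)$, by (A9), because $\theta'E\theta$ has second moment at most $3t^2\|E\|^2$ for any symmetric $E$. By Lemma A.2, the average oracle power under this prior is at least

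$$\alpha+\tfrac12\kappa tr_l^2-O(t^2)-o(1).$$

We may assume that $\psi$ has size exactly $\alpha$, since increasing a test only raises its power. By (A8), its average power at $\sqrt\rho\,\theta$ is at most

$$\alpha+\tfrac12\rho t\sum_{j\in I_l}b_jC(\psi)_{jj}+O(t^2).$$

By (A6) and Lemma A.2, $\sum_jb_jC(\psi)_{jj}\le\kappa R_T+o(1)$. The $J$ average shortfalls therefore add up to at least

$$\tfrac12\kappa tR_T(R_T-\rho)-O(Jt^2)-o(1),$$

uniformly in $\psi$. For a small enough fixed $t$ this stays above a positive constant, which proves (c). ∎

**Proof of Theorem 2.6**

Diagonalize $\mathcal S$, and let $(b_1,\dots,b_d)$ be the diagonal of its envelope, so that $\sum_ib_i^2=R^2$. Let $B$ repeat the envelope on all $N$ blocks. Then $\Delta_B\ge\Delta_A/R$ for every $A\in\mathcal S_N$. After normalization, all these matrices have operator norm at most $N^{-1/2}$. Lemma A.2 and monotonicity along rays give the first limit. They also show that $\pi_B(\sqrt\rho\,\theta)\ge\Phi(\rho\Delta/R-z)-o(1)$ on $\Theta_N$.

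For the converse put $s=\Delta(2/N)^{1/2}$. Independently in each block, choose coordinate $i$ with probability $b_i^2/R^2$. Give it the mean $\pm(s/b_i)^{1/2}$ with a random sign, and give the other coordinates mean zero. Selecting in each block a matrix that attains $b_i$ gives $\Delta_A(\theta)=Ns/\sqrt{2N}=\Delta$. So this prior is supported on $\Theta_N$.

By (A8), the likelihood ratio of block $l$ at $\sqrt\rho\,\theta$ is

$$L_l=1+\frac{\rho s}{2R^2}\sum_ib_i(X_{li}^2-1)+\zeta_l,$$

where $E_0\zeta_l=0$ and $E_0\zeta_l^2=O(N^{-2})$. Put $v=\rho^2\Delta^2/R^2$. Under $H_0$, the sum $\sum_l(L_l-1)$ tends in law to $N(0,v)$. Also $\sum_l(L_l-1)^2\to v$ and $\max_l|L_l-1|\to0$ in probability. Hence the logarithm of $L=\prod_lL_l$ tends in law to $N(-v/2,v)$.

For any $c>0$, every level $\alpha$ test has average power

$$E_0[\psi L]\le c\alpha+1-E_0\min(L,c).$$

With $c=\exp(z\sqrt v-v/2)$, the right side tends to $\Phi(\sqrt v-z)=\Phi(\rho\Delta/R-z)$. ∎

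## REFERENCES

Baraud, Y., Huet, S., and Laurent, B. (2003), "Adaptive Tests of Linear Hypotheses by Model Selection," *The Annals of Statistics*, 31, 225-251.

Ehrhard, A. (1983), "Symétrisation dans l'espace de Gauss," *Mathematica Scandinavica*, 53, 281-301.

Eubank, R.L., and Hart, J.D. (1992), "Testing Goodness-of-Fit in Regression via Order Selection Criteria," *The Annals of Statistics*, 20, 1412-1425.

Fan, J. (1996), "Test of Significance Based on Wavelet Thresholding and Neyman's Truncation," *Journal of the American Statistical Association*, 91, 674-688.

Gao, J., and Gijbels, I. (2008), "Bandwidth Selection in Nonparametric Kernel Testing," *Journal of the American Statistical Association*, 103, 1584-1594.

Gastwirth, J.L. (1966), "On Robust Procedures," *Journal of the American Statistical Association*, 61, 929-948.

Guerre, E., and Lavergne, P. (2005), "Data-Driven Rate-Optimal Specification Testing in Regression Models," *The Annals of Statistics*, 33, 840-870.

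Hall, P., and Hart, J.D. (1990), "Bootstrap Test for Difference Between Means in Nonparametric Regression," *Journal of the American Statistical Association*, 85, 1039-1049.

Harris, T.E. (1960), "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56, 13-20.

Horowitz, J.L., and Spokoiny, V.G. (2001), "An Adaptive, Rate-Optimal Test of a Parametric Mean-Regression Model Against a Nonparametric Alternative," *Econometrica*, 69, 599-631.

Ingster, Yu.I., and Suslina, I.A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

Janssen, A. (1995), "Principal Component Decomposition of Non-parametric Tests," *Probability Theory and Related Fields*, 101, 193-209.

Karlin, S., and Novikoff, A. (1963), "Generalized Convex Inequalities," *Pacific Journal of Mathematics*, 13, 1251-1279.

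King, E.C., Hart, J.D., and Wehrly, T.E. (1991), "Testing the Equality of Two Regression Curves Using Linear Smoothers," *Statistics & Probability Letters*, 12, 239-247.

Kulasekera, K.B., and Wang, J. (1997), "Smoothing Parameter Selection for Power Optimality in Testing of Regression Curves," *Journal of the American Statistical Association*, 92, 500-511.

Laurent, B., and Massart, P. (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *The Annals of Statistics*, 28, 1302-1338.

Ledwina, T. (1994), "Data-Driven Version of Neyman's Smooth Test of Fit," *Journal of the American Statistical Association*, 89, 1000-1005.

Neuhaus, G. (1976), "Asymptotic Power Properties of the Cramér-von Mises Test Under Contiguous Alternatives," *Journal of Multivariate Analysis*, 6, 95-110.

Schafer, C.M., and Doksum, K.A. (2006), "Selecting Local Models in Multiple Regression by Maximizing Power," arXiv:math/0612248.

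Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., and Gretton, A. (2023), "MMD Aggregated Two-Sample Test," *Journal of Machine Learning Research*, 24.

Spitzner, D.J. (2008), "A Powerful Test Based on Tapering for Use in Functional Data Analysis," *Electronic Journal of Statistics*, 2, 939-962.

Spokoiny, V.G. (1996), "Adaptive Hypothesis Testing Using Wavelets," *The Annals of Statistics*, 24, 2477-2498.

Watson, G.N. (1944), *A Treatise on the Theory of Bessel Functions* (2nd ed.), Cambridge University Press, Cambridge.
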